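# Stackelberg Investment Strategies for Competing Camps in a Social Network: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the zero-sum game of Dhamal, Ben-Ameur, Chahed, and Altman, in which two camps with linear influence invest one after the other in the nodes of a social network, and no node accepts more than one unit in total. We give a short derivation of its subgame perfect equilibrium, for arbitrary non-negative budgets and weights of either sign. The proof applies one algebraic identity twice, once for each camp. It needs no duality theorem, no analysis of breakpoints, and no side constraints on the first mover. The original three-phase algorithm reduces to one greedy pass per candidate threshold. Once the nodes' centralities are known, the equilibrium investments are found in $O(n(1+k_g))$ operations, where $n$ is the number of nodes and $k_g$ is the first mover's budget.

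## I. Introduction

Campaigns that compete for the opinion of a population also compete for its attention. A voter or customer who has been occupied by one campaign has less time for the other. A camp that moves first therefore has two reasons to invest in an individual: to gain that individual's influence, and to keep it from the competitor.

Dhamal, Ben-Ameur, Chahed, and Altman [1] model this situation using Friedkin-Johnsen opinion dynamics [2]. A good camp seeks a high sum of opinion values, a bad camp seeks a low one, and each has a budget. Under *common coupled constraints*, their combined investment on any node is at most one unit. Among the several settings in [1], this one requires the most substantial analysis, and we take its solution [1, Sec. VI] as the main result of that paper. The result gives both camps' equilibrium strategies, the maxmin value, and an efficient algorithm. It also shows that the investments can be taken integral for integral budgets, and that moving first is never a disadvantage.

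### A. Motivation

The derivation in [1] has five steps:

1. The second mover's linear program is replaced by its dual.
2. A case analysis confines one dual variable, the threshold, to a finite set.
3. The second mover's strategy is recovered by comparing coefficients.
4. Side constraints are placed on the first mover to keep that strategy feasible.
5. The constrained problem is solved for each threshold by a three-phase greedy procedure.

We avoid these steps by reading the threshold off the second mover's greedy response. Every threshold gives a valid lower bound on the first mover's payoff, whether or not it is consistent with the first mover's strategy. Consistency thus need not be enforced, and it holds automatically at the optimum.

### B. Related Work

The greedy rule for a single budget is due to Dantzig [3], and Everett [4] certifies optimality by putting a price on the budget. The identity we use is the familiar duality gap of the fractional knapsack problem, written out explicitly. Bertsimas and Sim [5] reduce a robust optimization problem to one ordinary problem per candidate price. We claim none of these ideas as new.

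If the first mover gains nothing directly from its investment, the game is a continuous bilevel knapsack problem. Carvalho, Lodi, and Marcotte [6] solve that problem by enumerating the second mover's critical item, and Fischer and Woeginger [7] give a faster algorithm. Henke [8] uses exchange arguments for a bilevel selection problem in which the players share one budget.

The closest argument, and the simplest earlier one we know, is that of Weninger [9, Sec. 2]. It is written for knapsack interdiction with general weights, but it adapts readily to the present game and involves no side constraints. It invokes strong duality, exchanges two minimizations, locates the multiplier through a lemma on breakpoints, and then calls a knapsack algorithm. We use the same bound. The difference is that our proof of the greedy rule also exhibits a tight multiplier, so that strong duality and the breakpoint lemma both drop out. This saving is smaller than the saving over [1].

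Altman and Solan [10] show that maxmin can exceed minmax in constrained games. Dhamal et al. [11] study simultaneous play under coupled constraints.

### C. Contributions of the Paper

For linear influence and a unit bound on the combined investment per node, our contributions are as follows.

- We derive the equilibrium and the maxmin value from one identity and one chain of inequalities. (Sections III and IV-A)
- We bound the running time by $O(n(1+k_g))$, given the centralities, and obtain the first-mover advantage. (Sections IV-B and IV-C)
- We deduce the constrained formulation and the three-phase procedure of [1], with their boundary cases made explicit. In particular, one side constraint must be imposed only for positive thresholds. (Section IV-D)

The Appendix treats the concave setting of [1] by the same pricing idea. We do not revisit its results on special weight distributions, adversarial objectives, or uncertainty.

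## II. Model

Let $N$ be a set of $n$ nodes. Node $i$ gives weight $w_{ii}^0$ to its initial opinion $v_i^0$, weight $w_{ij}$ to the opinion of node $j$, and weights $w_{ig}$ and $w_{ib}$ to the two camps. The weights may have either sign. As in [1], we assume $\sum_j |w_{ij}|<1$ for every $i$. If the good and bad camps invest $x_i$ and $y_i$ on node $i$, the opinions are repeatedly updated by

$$v_i \leftarrow w_{ii}^0v_i^0+\sum_{j}w_{ij}v_j+w_{ig}x_i-w_{ib}y_i .$$

Table I collects the notation, where $\mathbf w$ is the matrix $(w_{ij})$.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $k_g,\ k_b$ | budgets of the good and bad camps (non-negative reals) |
| $r_i$ | centrality of node $i$, given by $\mathbf r^T=\mathbf 1^T(\mathbf I-\mathbf w)^{-1}$ |
| $a_i,\ b_i$ | $r_iw_{ig}$ and $r_iw_{ib}$, respectively |
| $C$ | $\sum_i r_iw_{ii}^0v_i^0$ |
| $z^+$ | $\max\{z,0\}$ |
| $Z(\mathbf u,k)$ | $\{\mathbf z:\ \mathbf 0\le\mathbf z\le\mathbf u,\ \sum_i z_i\le k\}$ |

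The following standard fact appears in [1]. We include its proof for completeness.

**Proposition 1.** *The matrix $\mathbf I-\mathbf w$ is invertible, and the opinions converge to a limit satisfying*

$$\sum_i v_i=C+\mathbf a\cdot\mathbf x-\mathbf b\cdot\mathbf y. \tag{1}$$

*Proof.* The matrix $\mathbf w$ is a strict contraction in the maximum norm. Hence $\mathbf I-\mathbf w$ is invertible, and the iteration $\mathbf v\leftarrow\mathbf w\mathbf v+\mathbf h$ converges to $(\mathbf I-\mathbf w)^{-1}\mathbf h$. The entries of this limit sum to $\mathbf r\cdot\mathbf h$. Take $h_i=w_{ii}^0v_i^0+w_{ig}x_i-w_{ib}y_i$. ∎

From here on, $\mathbf a$ and $\mathbf b$ may be any real vectors.

## III. The Fundamental Problem

Consider a single camp that maximizes $\mathbf s\cdot\mathbf z$ over $Z(\mathbf u,k)$, for real scores $\mathbf s$, capacities $\mathbf u\ge\mathbf 0$, and a budget $k\ge0$.

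The *greedy allocation* $G(\mathbf s,\mathbf u,k)$ visits the nodes of positive score in decreasing order of score, breaking ties by index. Each visited node receives as much as its capacity and the remaining budget allow. The other nodes receive nothing. The *cutoff* of this allocation is the highest score of a node left below its capacity, or $0$ if no such node has a positive score.

**Proposition 2.** *For every $\mathbf z\in Z(\mathbf u,k)$ and every $\alpha\ge0$,*

$$\mathbf s\cdot\mathbf z\ \le\ \alpha k+\sum_i(s_i-\alpha)^+u_i. \tag{2}$$

*Equality holds if and only if*

- *(i) $z_i=u_i$ whenever $s_i>\alpha$,*
- *(ii) $z_i=0$ whenever $s_i<\alpha$, and*
- *(iii) $\sum_i z_i=k$ if $\alpha>0$.*

*The greedy allocation attains equality when $\alpha$ is its cutoff. It therefore maximizes $\mathbf s\cdot\mathbf z$ over $Z(\mathbf u,k)$.*

*Proof.* Since $s_i=\alpha+(s_i-\alpha)^+-(\alpha-s_i)^+$, the right side of (2) minus the left side equals

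$$\sum_i(s_i-\alpha)^+(u_i-z_i)\;+\;\sum_i(\alpha-s_i)^+z_i\;+\;\alpha\Big(k-\sum_i z_i\Big).$$

These three terms are non-negative, and they vanish exactly under (i), (ii), and (iii), respectively.

For the greedy allocation and its cutoff $\alpha$, condition (i) holds by definition. If $\alpha=0$, then (ii) holds because nodes of negative score are not visited, and (iii) is vacuous. If $\alpha>0$, a node of score $\alpha$ was visited but not filled. So the budget ran out before any node of lower score was reached, which gives (ii) and (iii). ∎

## IV. Common Coupled Constraints

The good camp first chooses $\mathbf x\in X=Z(\mathbf 1,k_g)$. The bad camp observes this choice and responds with $\mathbf y\in Z(\mathbf 1-\mathbf x,k_b)$. By (1), the good camp's payoff against a best response is

$$F(\mathbf x)=C+\mathbf a\cdot\mathbf x-\max_{\mathbf y\in Z(\mathbf 1-\mathbf x,\,k_b)}\mathbf b\cdot\mathbf y .$$

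A subgame perfect equilibrium consists of a maximizer of $F$ and a rule giving a best response to every $\mathbf x\in X$.

### A. A Greedy Approach to the Equilibrium

For a threshold $\alpha\ge0$, let

$$s_i^\alpha=a_i+(b_i-\alpha)^+,\qquad L_\alpha(\mathbf x)=C+\mathbf s^\alpha\cdot\mathbf x-\sum_i(b_i-\alpha)^+-\alpha k_b .$$

Apart from the constant $C$, this is the objective in [1, Eq. (18)]. We define the greedy strategies

$$\mathbf x^\alpha=G(\mathbf s^\alpha,\mathbf 1,k_g),\qquad \mathbf y(\mathbf x)=G(\mathbf b,\mathbf 1-\mathbf x,k_b).$$

Write $I_\alpha=\{i:b_i>\alpha\}$ and $J_\alpha=\{i:b_i\ge\alpha\}$. Let $A$ be the set of thresholds $\alpha\in\{0\}\cup\{b_i:b_i>0\}$ that satisfy

$$|I_\alpha|\le k_g+k_b,\qquad\text{and}\qquad |J_\alpha|\ge k_b\ \text{ if }\alpha>0 .$$

**Proposition 3 (Main result).** *For every $\mathbf x\in X$, the strategy $\mathbf y(\mathbf x)$ is a best response of the bad camp. The set $A$ is non-empty, and the maxmin value is*

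$$V=\max_{\mathbf x\in X}F(\mathbf x)=\max_{\alpha\in A}L_\alpha(\mathbf x^\alpha).$$

*If $\alpha^*$ attains the last maximum, then $\mathbf x^*=\mathbf x^{\alpha^*}$ and the rule $\mathbf y(\cdot)$ form a subgame perfect equilibrium.*

*Proof.* Fix $\mathbf x\in X$, and let $\beta$ be the cutoff of $\mathbf y(\mathbf x)$. Proposition 2, applied to the bad camp, shows that $\mathbf y(\mathbf x)$ is a best response and that

$$F(\mathbf x)\ge L_\alpha(\mathbf x)\ \text{ for all }\alpha\ge0,\quad\text{with equality for }\alpha=\beta. \tag{3}$$

By (i), the two camps together fill every node of $I_\beta$, so $|I_\beta|\le k_g+k_b$. If $\beta>0$, then by (ii) and (iii) all of $k_b$ is spent in $J_\beta$, so $|J_\beta|\ge k_b$. Hence $\beta\in A$.

Proposition 2, applied to the good camp, shows that $\mathbf x^\beta$ maximizes $L_\beta$ over $X$. Therefore

$$F(\mathbf x)=L_\beta(\mathbf x)\ \le\ L_\beta(\mathbf x^\beta)\ \le\ L_{\alpha^*}(\mathbf x^*)\ \le\ F(\mathbf x^*), \tag{4}$$

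where the last step is (3) for $\mathbf x^*$. So $\mathbf x^*$ maximizes $F$. Taking $\mathbf x=\mathbf x^*$ in (4) gives $F(\mathbf x^*)=L_{\alpha^*}(\mathbf x^*)$. ∎

A greedy allocation with integral capacities and an integral budget is integral. So if $k_g$ and $k_b$ are integers, every entry of $\mathbf x^*$ and $\mathbf y(\mathbf x^*)$ is $0$ or $1$.

**Insight 1.** Suppose the bad camp could buy or sell budget at price $\alpha$. It would take all the free capacity worth more than $\alpha$, leaving the good camp with payoff $L_\alpha(\mathbf x)$. The option to trade never hurts the bad camp, and it is worthless when the price equals the cutoff. This is what (3) expresses.

### B. Time Complexity of the Greedy Approach

As in [1], we take $\mathbf a$ and $\mathbf b$ as given. We use the fact that the element of any prescribed rank among $n$ numbers can be selected in $O(n)$ operations [12].

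Rank the nodes by decreasing $b_i$. A value $\alpha$ occupies ranks $|I_\alpha|+1$ through $|J_\alpha|$. So the positive elements of $A$ are the positive values occurring at ranks $\lceil k_b\rceil$ through $\lfloor k_g+k_b\rfloor+1$. There are at most $k_g+2$ such ranks, and two selections isolate them. For each threshold, including $0$ if it lies in $A$, one more selection and a scan give $\mathbf x^\alpha$ and $L_\alpha(\mathbf x^\alpha)$.

The response $\mathbf y(\mathbf x^*)$ fills the nodes with $b_i>0$ among the first $\lfloor k_b\rfloor$ ranks. It ends by rank $\lfloor k_g+k_b\rfloor+1$, since the free capacity up to that rank exceeds $k_b$. So it needs one selection and at most $k_g+2$ further scans.

The total is $O(n(1+k_g))$ operations. For $k_g\ge1$, this is within the bound $O(n(k_g+k_b)\min\{k_g,\log n\})$ of [1], and it does not depend on $k_b$.

### C. Maxmin versus Minmax Values

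Let $\bar{\mathbf x}=G(\mathbf a,\mathbf 1,k_g)$ and $\bar{\mathbf y}=G(\mathbf b,\mathbf 1,k_b)$. By Proposition 2, the game with the separate bounds $x_i\le1$ and $y_i\le1$ has value $V_0=C+\mathbf a\cdot\bar{\mathbf x}-\mathbf b\cdot\bar{\mathbf y}$. In the coupled game, every response to $\bar{\mathbf x}$ lies in $Z(\mathbf 1,k_b)$, so $V\ge F(\bar{\mathbf x})\ge V_0$.

Now exchange $(\mathbf a,k_g)$ with $(\mathbf b,k_b)$ and replace $C$ by $-C$. This exchanges the camps and negates the payoff. Proposition 3 thus also solves the game in which the bad camp moves first, and the preceding bound gives

$$\min_{\mathbf y}\ \max_{\mathbf x\le\mathbf 1-\mathbf y}\ \sum_i v_i\ \le\ V_0\ \le\ \max_{\mathbf x}\ \min_{\mathbf y\le\mathbf 1-\mathbf x}\ \sum_i v_i ,$$

where $\mathbf x\in Z(\mathbf 1,k_g)$ and $\mathbf y\in Z(\mathbf 1,k_b)$. This is the first-mover advantage [1, Eq. (20)].

### D. Recovering the Original Formulation

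The game is now solved. This subsection shows that the more elaborate form in which [1] states the solution also follows. There, $L_\alpha(\mathbf x)$ is maximized subject to the side constraints [1, Eqs. (15), (16)]

$$\sum_{i\in I_\alpha}x_i\ge|I_\alpha|-k_b,\qquad\text{and}\qquad\sum_{i\in J_\alpha}x_i\le|J_\alpha|-k_b\ \text{ if }\alpha>0. \tag{5}$$

For each $\alpha\in A$, the three-phase procedure takes the nodes in decreasing order of $s_i^\alpha$, with ties broken by index. It first places $(|I_\alpha|-k_b)^+$ units on $I_\alpha$ in this order. It then tops up the nodes of positive score, in the same order, while the budget lasts. If the upper bound in (5) is reached, it continues only outside $J_\alpha$. Finally, it returns the allocation with the largest value of $L_\alpha$.

**Proposition 4.** *The maximum of $L_\alpha(\mathbf x)$ over $\alpha\in A$ and $\mathbf x\in X$ subject to (5) is $V$. Every maximizing $\mathbf x$ is optimal for the good camp, and so is the output of the three-phase procedure.*

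*Proof.* By (3), $L_\alpha(\mathbf x)\le F(\mathbf x)\le V$ on $A\times X$. So any pair with $L_\alpha(\mathbf x)=V$ gives an optimal $\mathbf x$. The procedure always stays in $X$, since $|I_\alpha|-k_b\le k_g$. It thus suffices to show that $(\alpha^*,\mathbf x^*)$ satisfies (5), and that the procedure produces $\mathbf x^*$ at $\alpha^*$.

Since $F(\mathbf x^*)=L_{\alpha^*}(\mathbf x^*)$, the response $\mathbf y(\mathbf x^*)$ attains equality in (2) at $\alpha^*$. Condition (i) gives $\sum_{i\in I_{\alpha^*}}(1-x_i^*)\le k_b$. If $\alpha^*>0$, conditions (ii) and (iii) give $k_b\le\sum_{i\in J_{\alpha^*}}(1-x_i^*)$. These are the inequalities (5).

The first phase fills $I_{\alpha^*}$ in the same order as $\mathbf x^*$ does, and by (5) it spends no more there. Its allocation is therefore at most $\mathbf x^*$ in every coordinate. Each node $i$ visited afterwards can be raised to $x_i^*$, because $\mathbf x^*$ respects both the budget and (5). It cannot be raised further: either $x_i^*=1$, or $\mathbf x^*$ exhausts the budget on the nodes up to $i$. So the procedure ends at $\mathbf x^*$. ∎

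**Remark 1 (Boundary cases).** The proviso "if $\alpha>0$", in (5) and in the definition of $A$, appears in the derivation in [1] but not in its final summary. It is necessary. Take a single node with $a_1=b_1=1/2$, $k_g=1$, and $k_b=2$. The unique optimal strategy is $x_1=1$, and without the proviso it violates (5) for every threshold.

We have also made explicit that the first phase spends nothing when $|I_\alpha|<k_b$, and that the last phase avoids negative scores. The procedure in [1] may spend leftover budget on nodes of score zero, which does not change $L_\alpha$.

## V. Conclusion

We derived the Stackelberg equilibrium under linear influence and common coupled constraints by applying Proposition 2 once to each camp. The second mover's cutoff takes the place of the duality theorem and the breakpoint analysis. The side constraints of the original derivation follow from optimality, so the algorithm can ignore them.

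### Future Work

The chain (4) needs only that $\mathbf x^\alpha$ maximizes $L_\alpha$ over the first mover's strategies. Proposition 3 therefore remains valid when the first mover is restricted to any non-empty compact subset of $X$, with $\mathbf x^\alpha$ taken to be such a maximizer. It would be interesting to determine which additional constraints on the second mover admit an equally explicit cutoff.

## Appendix: The Uncoupled Linear and Concave Settings

Without coupled constraints, (1) separates into one problem per camp, so it suffices to treat the good camp. For linear influence, Proposition 2 with $\mathbf s=\mathbf a$ and capacities $k_g\mathbf 1$ or $\mathbf 1$ gives [1, Propositions 2 and 3], respectively.

In the concave setting, $x_i$ and $y_i$ are replaced in the update rule by $x_i^{1/t}$ and $y_i^{1/t}$, where $t>1$. The good camp then maximizes $\sum_i a_ix_i^{1/t}$ subject to $\sum_i x_i\le k_g$ and $0\le x_i\le U$, where $U\in\{1,\infty\}$.

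Let $p$ be the number of nodes with $a_i>0$. If $p=0$ or $k_g=0$, investing nothing is optimal. If $U=1$ and $p\le k_g$, investing one unit on each of these $p$ nodes maximizes every term separately. The remaining case of [1, Propositions 5 and 6] follows from Everett's argument [4], without Karush-Kuhn-Tucker conditions.

**Proposition 5.** *Suppose $p\ge1$ and $0<k_g<pU$. For $\gamma>0$, let*

$$x_i(\gamma)=\min\Big\{U,\ \Big(\frac{a_i^+}{t\gamma}\Big)^{t/(t-1)}\Big\}.$$

*There is a unique $\gamma>0$ with $\sum_i x_i(\gamma)=k_g$, and the corresponding $\mathbf x(\gamma)$ is optimal.*

*Proof.* The sum $\sum_i x_i(\gamma)$ is continuous and non-increasing. It tends to $pU$ as $\gamma\to0$ and to $0$ as $\gamma\to\infty$, and it is strictly decreasing wherever it is below $pU$. This gives existence and uniqueness.

The point $x_i(\gamma)$ maximizes $a_iz^{1/t}-\gamma z$ over $0\le z\le U$. Indeed, this function is decreasing if $a_i\le0$, and otherwise it is concave with stationary point $(a_i/(t\gamma))^{t/(t-1)}$. Hence every feasible $\mathbf x$ satisfies

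$$\sum_i a_ix_i^{1/t}\ \le\ \sum_i a_ix_i(\gamma)^{1/t}+\gamma\Big(\sum_i x_i-k_g\Big)\ \le\ \sum_i a_ix_i(\gamma)^{1/t}. \qquad ∎$$
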